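# Choosing the Cost Vector of the Approximate Linear Program by Duality

Claude

*Autonomous unpublished manuscript*

**Abstract—** De Farias and Weber showed that the approximate linear program has a cost vector and an optimal solution whose greedy policy has a loss proportional to the error of the architecture. We give a short proof in which the cost vector is formed from the multipliers of one auxiliary linear program. The proof needs no smoothing, no topological fixed point theorem and no limit of perturbed problems. It gives the same constant, and it covers every way of breaking ties in the greedy policy.

## I. Introduction

The approximate linear program (ALP) of Schweitzer and Seidmann [2] fits a linear combination of features to the optimal cost-to-go of a Markov decision process. Its solution depends on a cost vector of state-relevance weights. De Farias and Van Roy [3] bounded the error of the fit in the norm given by these weights. They also bounded the loss of the greedy policy by the same error, but in the norm given by that policy's occupancy measure.

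De Farias and Weber [1] reconciled the two norms by making them equal. They smooth the ALP with Gaussian noise, smooth the greedy policy with a softmax, and apply Brouwer's theorem. This gives a bound with exploration [1, Theorem 3]. Their general performance bound [1, Theorem 4] is its counterpart when both smoothings vanish. Equality of weights and occupancy is also the goal in [4] and a hypothesis in [5]. Li et al. [6] recently obtained it for a smoothed policy built from the ALP dual, again through fixed point theorems, together with an a posteriori loss bound.

In this paper we prove the general performance bound without making the norms equal. It is enough that the weights assign the error at least as large a value as any occupancy measure does. This is a saddle point condition, and linear programming duality supplies it. We also recover the bound with exploration in a few lines.

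The two estimates in Section II-B are due to [3], and we prove them again in full. Reading a mixed strategy from multipliers is the classical proof of von Neumann's minimax theorem. Petrik [7] takes a worst case over occupancy measures to define a different approximation method. Pakiman et al. [8] interpret multipliers of added constraints as changes to the state-relevance weights. Our contribution is the choice of a game whose saddle point proves the theorem of [1].

## II. The ALP and its weights

### A. The approximate linear program

Consider a Markov decision process with $n$ states, finite action sets and discount factor $\alpha\in(0,1)$. Policies are stationary and may be randomized. A policy $u$ has one-step costs $g_u$ and transition matrix $P_u$. Write

$$J_u=(I-\alpha P_u)^{-1}g_u,\qquad T_uJ=g_u+\alpha P_uJ,$$

and let $J^*=\min_uJ_u$ and $TJ=\min_uT_uJ$. Minima and inequalities between vectors are componentwise. A policy $u$ is *greedy* for $J$ if $T_uJ=TJ$.

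The main proof uses two textbook facts.

**(F1)** [9, Ch. 6] Some deterministic policy attains $J^*$ in every state. The operator $T$ is monotone, $TJ^*=J^*$, and $T^kJ\to J^*$ for every $J$.

**(F2)** [10, Ch. 4] Let $X$ be a polyhedron and let $f,h_1,\dots,h_N$ be affine. Suppose that $\min\{f(z):z\in X,\ h_i(z)\le0\text{ for all }i\}$ is feasible and bounded below. Then its value $f^*$ is attained, and there are $\lambda_i\ge0$ such that $f^*\le f(z)+\sum_i\lambda_ih_i(z)$ for all $z\in X$.

Given a feature matrix $\Phi\in\mathbb R^{n\times d}$ and a probability vector $c$ of *state-relevance weights*, the ALP is

$$\max_{r\in R}\ c^T\Phi r,\qquad R=\{r\in\mathbb R^d:T\Phi r\ge\Phi r\}.$$

The set $R$ is a polyhedron, with one inequality for each state-action pair. By (F1),

$$\Phi r\le T\Phi r\le J^*\qquad(r\in R).\tag{1}$$

Hence the error $D(r)=J^*-\Phi r$ is nonnegative on $R$, and solving the ALP means minimizing $c^TD(r)$ over $R$.

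Fix an initial distribution $\nu$. The *loss* of a policy $u$ is $\|J^*-J_u\|_{1,\nu}=\nu^T(J_u-J^*)$. Its *occupancy measure* is the probability vector

$$\mu_u^T=(1-\alpha)\nu^T(I-\alpha P_u)^{-1}=(1-\alpha)\sum_{k\ge0}\nu^T(\alpha P_u)^k.\tag{2}$$

### B. Known estimates

*Definition 1 (Lyapunov combination):* A vector $v\in\mathbb R^d$ is a Lyapunov combination with rate $\beta\in[0,1)$ if $\Phi v\ge0$ and $\alpha P_u\Phi v\le\beta\Phi v$ for all policies $u$. The corresponding error of the architecture is

$$\epsilon_v=\min_{s\in\mathbb R^d}\|J^*-\Phi s\|_{\infty,1/\Phi v}.$$

Thus $\epsilon_v$ is the least $\epsilon\ge0$ such that $|J^*-\Phi s|\le\epsilon\,\Phi v$ for some $s$. It can be infinite only if $\Phi v$ has a zero entry. The bounds are then vacuous, so we consider only $v$ with $\epsilon_v<\infty$.

The following two estimates are essentially those of [3].

*Lemma 1:* For every Lyapunov combination $v$ with rate $\beta$, there is $\tilde r\in R$ with

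$$D(\tilde r)\le\frac{2\epsilon_v}{1-\beta}\,\Phi v.$$

*Lemma 2:* For every $r\in R$ and every policy $u$,

$$(1-\alpha)\|J^*-J_u\|_{1,\nu}\le\mu_u^TD(r)+\|T_u\Phi r-T\Phi r\|_\infty.$$

The last term is zero when $u$ is greedy for $\Phi r$.

We assume from now on that $R\ne\emptyset$. By Lemma 1, this is automatic whenever there is a bound to prove. The remaining difficulty is that the ALP controls $c^TD(r)$, whereas Lemma 2 involves $\mu_u^TD(r)$ for a policy that itself depends on $c$.

## III. Performance bounds by duality

### A. A game between approximations and policies

Let one player choose $r\in R$ and another choose a policy $u$, and let the first pay $\mu_u^TD(r)$. The second player need not be greedy, so that player's options do not depend on $r$. This removes the circularity. An optimal mixed strategy of the second player gives the weights.

*Proposition 1:* There are $\bar r\in R$ and a convex combination $c$ of occupancy measures of deterministic policies such that

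$$\mu_u^TD(\bar r)\le c^TD(r)\qquad\text{for every policy }u\text{ and every }r\in R.\tag{3}$$

### B. Saddle point and performance bound

Inequality (3) gives both the optimality of $\bar r$ and the bound of [1, Theorem 4].

***Theorem 1 (General performance bound):*** There are a probability vector $c$ and an optimal solution $\bar r$ of the ALP with weights $c$ that have the following property. For every policy $u$ greedy for $\Phi\bar r$, and every Lyapunov combination $v$ with rate $\beta$,

$$\|J^*-J_u\|_{1,\nu}\le\frac{2\,c^T\Phi v}{(1-\alpha)(1-\beta)}\ \min_{s}\|J^*-\Phi s\|_{\infty,1/\Phi v}.\tag{4}$$

One pair $(c,\bar r)$ serves all Lyapunov combinations and all rules for breaking ties, including randomized ones. As in [1, Theorem 4], $\bar r$ is a particular optimal solution, and $c$ is not required to equal $\mu_u$.

The weights we construct obey the same a priori estimates as the fixed points of [1]. By (2) and $(\alpha P_u)^k\Phi v\le\beta^k\Phi v$, any convex combination $c$ of occupancy measures satisfies

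$$c\ge(1-\alpha)\nu,\qquad c^T\Phi v\le\frac{1-\alpha}{1-\beta}\,\nu^T\Phi v.\tag{5}$$

So $c$ is positive whenever $\nu$ is, and the right side of (4) is at most $2\epsilon_v\,\nu^T\Phi v/(1-\beta)^2$.

### C. Performance bound with exploration

This subsection is not needed for Theorem 1. It covers the smoothed form of the result.

For $\delta>0$, the *$\delta$-greedy* policy for $J$ picks action $a$ in state $x$ with probability proportional to $\exp(-(T_aJ)(x)/\delta)$. Here $(T_aJ)(x)=g_a(x)+\alpha\sum_yP_a(x,y)J(y)$. Let $m$ be the largest number of actions in a state.

The smoothed ALP solution of [1] presupposes that $R$ has extreme points $r_1,\dots,r_N$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For $\sigma>0$, let $\hat r$ be the first $r_i$ that maximizes $(c+\sigma Z)^T\Phi r_i$. Put

$$r^\sigma(c)=E[\hat r]\in R,\qquad L=E\Big[\max_{i,j}Z^T\Phi(r_i-r_j)\Big]<\infty.$$

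Fix a Lyapunov combination, and write $B(c)$ for the right side of (4).

*Theorem 2 (Performance bound with exploration):*

(a) For the pair $(c,\bar r)$ of Proposition 1 and every $\delta>0$, the $\delta$-greedy policy for $\Phi\bar r$ has loss at most $B(c)+m\delta/(1-\alpha)$.

(b) Let $c$ be a probability vector and let $u$ be $\delta$-greedy for $\Phi r^\sigma(c)$. If $c=\mu_u$, then $u$ has loss at most $B(c)+(L\sigma+m\delta)/(1-\alpha)$.

Part (a) gives the guarantee with exploration without a fixed point or a noise term. Part (b) applies to each of the fixed points considered in [1, Theorem 3]. It differs from the printed statement in two ways. First, we measure the noise by its standard deviation. The parameter in [1] is called a variance, but the estimate made there is of first order in the perturbation. Second, the factor 2 is missing from display (7) of [1], although it appears in Lemma 4 and in displays (8) and (9) there. The next section shows that it is needed.

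## IV. A numerical example

Take states $0,1,2$. State 0 is absorbing at no cost. State 2 moves to state 1 at cost $-2$. In state 1 the controller either moves to state 0 at no cost or stays at cost $h$, where $0<h<2\alpha/(1-\alpha)$. Then $J^*=(0,0,-2)$.

Let the features be the indicators of $\{0\}$ and $\{1,2\}$, with coefficients $p$ and $q$. For $v=(1,1)$ we have $\beta=\alpha$ and $\epsilon_v=1$, so $B(c)=2/(1-\alpha)^2$. The ALP constraints reduce to

$$p\le0,\qquad q\le\alpha p,\qquad q\le-2/(1-\alpha).$$

For every positive cost vector, the unique solution is $p=0$, $q=-2/(1-\alpha)$. Since $h+\alpha q<0$, the greedy policy stays in state 1, and its loss is at least $\nu(1)h/(1-\alpha)$. With $\nu$ positive, the ratio of this quantity to $B(c)$ can be made arbitrarily close to $\alpha$.

For instance, take $\alpha=0.9$, $h=17$ and $\nu=(0.1,0.8,0.1)$. The loss is $151.3$ and $B(c)=200$. The fixed points in Theorem 2(b) satisfy $c\ge(1-\alpha)\nu>0$, so $c+\sigma Z$ is positive with probability tending to one as $\sigma\to0$. Their loss therefore tends to $151.3$ as $\sigma,\delta\to0$. Without the factor 2, the bound would tend to $100$.

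## V. Proofs of the results in Sections II, III-A and III-B

*Proof of Lemma 1:* Put $V=\Phi v$ and $K=2\epsilon_v/(1-\beta)$. Choose $s$ with $|J^*-\Phi s|\le\epsilon_vV$, and let $\tilde r=s-(K-\epsilon_v)v$. Since $K-2\epsilon_v=\beta K$,

$$J^*-KV\le\Phi\tilde r\le J^*-\beta KV.$$

The left inequality is the required estimate. Moreover $\tilde r\in R$, because for every policy $u$,

$$T_u\Phi\tilde r\ge T_uJ^*-K\alpha P_uV\ge J^*-\beta KV\ge\Phi\tilde r.\qquad\blacksquare$$

*Proof of Lemma 2:* By (1),

$$J_u-J^*\le J_u-\Phi r=(I-\alpha P_u)^{-1}(T_u\Phi r-\Phi r).$$

Multiplying by $(1-\alpha)\nu^T$ gives $(1-\alpha)\|J^*-J_u\|_{1,\nu}\le\mu_u^T(T_u\Phi r-\Phi r)$. By (1) again, $T_u\Phi r-\Phi r\le D(r)+(T_u\Phi r-T\Phi r)$. The lemma follows because $\mu_u$ is a probability vector. ∎

*Proof of Proposition 1:* Let $w$ range over the finitely many deterministic policies, and consider the linear program

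$$\min_{t\in\mathbb R,\ r\in R}\ t\qquad\text{subject to}\qquad\mu_w^TD(r)\le t\quad\text{for all }w.\tag{6}$$

It is feasible, and by (1) it is bounded below by zero. By (F2), it has an optimal solution $(\bar t,\bar r)$ and multipliers $\lambda_w\ge0$ such that

$$\bar t\le\Big(1-\sum_w\lambda_w\Big)t+\sum_w\lambda_w\mu_w^TD(r)\qquad\text{for all }t\in\mathbb R,\ r\in R.$$

Since $t$ is arbitrary, $\sum_w\lambda_w=1$. With $c=\sum_w\lambda_w\mu_w$, we get

$$\mu_w^TD(\bar r)\le\bar t\le c^TD(r)\qquad\text{for all }w\text{ and all }r\in R.$$

This is (3) for deterministic policies. It extends to all policies because a deterministic one maximizes $\mu_u^TD(\bar r)$, by (F1) applied to the same transitions with state costs $-D(\bar r)$. ∎

*Proof of Theorem 1:* Take $c$ and $\bar r$ from Proposition 1. Since $c$ is a convex combination of occupancy measures, (3) gives $c^TD(\bar r)\le c^TD(r)$ for all $r\in R$. So $\bar r$ solves the ALP with weights $c$. If $u$ is greedy for $\Phi\bar r$, then Lemma 2, inequality (3) and Lemma 1 give, in this order,

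$$(1-\alpha)\|J^*-J_u\|_{1,\nu}\ \le\ \mu_u^TD(\bar r)\ \le\ c^TD(\tilde r)\ \le\ \frac{2\epsilon_v}{1-\beta}\,c^T\Phi v.\qquad\blacksquare$$

## VI. Proof of the result in Section III-C

*Proof of Theorem 2:* Let $u$ be $\delta$-greedy for a vector $J$. Fix a state $x$ and put $z_a=(T_aJ)(x)-(TJ)(x)\ge0$. Some $z_a$ is zero, and $ze^{-z/\delta}\le\delta$ for $z\ge0$. This gives the standard softmax estimate (compare [1, Lemma 2])

$$0\le(T_uJ-TJ)(x)=\frac{\sum_az_ae^{-z_a/\delta}}{\sum_ae^{-z_a/\delta}}\le m\delta.$$

So the last term of Lemma 2 is at most $m\delta$. Adding it to the final display of Section V proves (a).

For (b), the ALP with weights $c$ is bounded by (1), so some extreme point $r_j$ is optimal. The definition of $\hat r$ gives

$$c^TD(\hat r)\le c^TD(r_j)+\sigma Z^T\Phi(\hat r-r_j).$$

By Lemma 1, $c^TD(r_j)\le c^TD(\tilde r)\le(1-\alpha)B(c)$. Taking expectations yields $c^TD(r^\sigma(c))\le(1-\alpha)B(c)+L\sigma$. Since $\mu_u=c$, Lemma 2 with $r=r^\sigma(c)$ finishes the proof. ∎

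## VII. Conclusions

The general performance bound of de Farias and Weber follows from two elementary estimates and one use of linear programming duality. The weights need only dominate the occupancy measures on a single error vector, and the multipliers of (6) achieve this. Like the original, this is an existence proof. Program (6) involves $J^*$, so it does not provide a practical way to compute the weights for a large problem.
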